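# Expected Shortfall under a ban on short selling – the transition at $N\approx T^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio that minimizes historical Expected Shortfall (ES) without short positions holds at most $T$ of the $N$ available assets, where $T$ is the length of the sample. In the replica solution of Papp, Kondor and Caccioli this bound is approached only as $N/T\to\infty$. In this paper we determine when it is attained. For independent standard Gaussian returns and any confidence level $\alpha>1/2$, the probability is $\exp(-\sqrt{N_c/N})+o(1)$, with $N_c=e^{-3/2}T^3/\sqrt{2\pi\log T}$. Beyond this transition the optimal portfolio earns exactly the same return on every date of the sample. At a second transition, $N\approx T^{1+2(1-\alpha)^2/\alpha^2}$, it becomes identical to the portfolio that minimizes the worst loss. It is also shown that no covariance matrix lowers the exponent 3. The proofs rest on an exact finite-size law and do not use replicas.

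## 1 Introduction

An optimizer that can choose among many assets will exploit the accidents of the sample it is given. For Expected Shortfall, the mean of the worst fraction $1-\alpha$ of the losses, the optimization is a linear program [2] and the effect is drastic. With $N$ assets and $T$ observations, the program loses its finite solution when $r=N/T$ exceeds a critical value $r_c(\alpha)$ [3]. A ban on short selling restores a solution for every $r$ [4].

Papp, Kondor and Caccioli [1] solved the no-short problem by the replica method and found that it maps onto the unconstrained one. If $K$ assets survive the ban, the role of $r$ is taken over by $r_{\rm eff}=K/T$. The mapping sends the critical line to $2r_c(\alpha)$, where the in-sample ES changes sign. It sends the line $r_{\rm eff}=1$, above which the unconstrained equations have no solution, to $r=\infty$.

In a finite sample, however, $r_{\rm eff}=1$ is simply the event $K=T$. It occurs exactly when the optimal portfolio is *flat*, meaning that it earns the same return on all $T$ dates. The purpose of this paper is to find out how many assets this takes.

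For independent assets of equal volatility and $N=T^{\gamma+o(1)}$, the answer involves two exponents,
$$\gamma_f(\alpha)=1+2\Big(\frac{1-\alpha}{\alpha}\Big)^2,\qquad \gamma_c(\alpha)=\max\{3,\gamma_f(\alpha)\}.$$
The portfolio becomes flat at $\gamma_c$, and we obtain the full crossover (Theorem 1) and the way $K$ approaches $T$ (Theorem 2). At $\gamma_f$ it freezes: raising the confidence level no longer changes any weight (Theorem 3). The least expected result is that no choice of volatilities and correlations produces a flat optimum at an exponent below $\gamma_c$ (Theorem 4).

At $\alpha=1$ the problem is a random zero-sum game; related problems are reviewed in [5]. Berg and Engel [6] treated such games by replicas. Cosson and Massoulié [7] bounded the fluctuations of their value, and Zhou [8] proved a joint limit law for the value and support size of square games. These sharp results concern $N$ proportional to $T$.

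Closer to our regime, Ardeshir, Sanford and Hsu [9] asked when every observation is a support vector of a classifier. They found the threshold $2T\log T$ for the $\ell_2$ norm. For the $\ell_1$ norm they described the event by a ray meeting a polytope, as we do below, and conjectured a much larger threshold. A by-product of our calculation determines it. The leading order of our estimate (14) has a counterpart for minimum $\ell_1$-norm interpolation, due to Wang, Donhauser and Yang [10]. The use of integral geometry for the facet hit by a ray goes back to Borgwardt [11].

## 2 Method and preliminaries

The returns form a $T\times N$ matrix $X$ with independent $N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. Its columns are $x_1,\dots,x_N$. A portfolio is a vector $w\ge0$ with $\sum_iw_i=1$. For $0<\alpha\le1$,
$${\rm ES}_\alpha(w)=\max_{u\in U_\alpha}(-u\cdot Xw),\qquad U_\alpha=\Big\{u\ge0:\ \sum_tu_t=1,\ (1-\alpha)Tu_t\le1\Big\}.\tag{1}$$
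Thus ${\rm ES}_1$ is the worst loss. By the minimax theorem, $w$ is optimal if and only if, for some maximizer $u$ in (1), every asset held maximizes $u\cdot x_i$. We call $u$ the dual vector.

We write $\phi,\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, and $L=\log T$. Limits are taken as $T\to\infty$ with $\alpha$ fixed.

Almost surely the optimal portfolio $w_\alpha$ is unique. Indeed, adding $a_i$ to all returns of asset $i$ subtracts $a\cdot w$ from (1). The minimum is concave in $a$, hence differentiable almost everywhere, and at such points the minimizer is unique. Fubini's theorem gives the claim. Adding constants to the rows proves the same for the dual vector.

Suppose that $w_\alpha$ holds $K$ assets and that its $\max\{1,\lceil(1-\alpha)T\rceil\}$-th smallest return is shared by $K'$ dates. ES is locally linear along portfolios that preserve the support and these ties, so uniqueness forces $K\le K'$. Conversely, the $(K'-1)\times K$ matrix of differences of the tied rows has a null vector. Almost surely all such matrices have full rank, so $K'\le K$. Hence **$K\le T$, with equality exactly when $Xw_\alpha=c\mathbf 1$ for some level $c$.**

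Since ${\rm ES}_\alpha\le{\rm ES}_1$, with equality on flat portfolios, a flat $w_\alpha$ coincides with $w_1$.

The level of a flat optimum is positive except with probability at most $2^{-T}$. The value $c=0$ would require a singular square submatrix. Suppose $c<0$. The dual vector ties $T$ assets, so it is strictly positive by the same rank argument, and $u\cdot Xw\le c$ for every portfolio. Then $c\mathbf 1$ is the unique point of the convex hull of the columns that is nearest to the origin in the maximum norm. By symmetry, all $2^T$ sign patterns of such a point are equally likely.

Our main tool is the following *ray problem*. Keep $k$ of the rows, $3\le k\le N$, and call the resulting matrix $X$ again. Let $\mathcal R$ be the event that some portfolio is flat at a positive level. On $\mathcal R$, let $w$ be the flat portfolio with the highest level $c$.

The point $c\mathbf 1$ is where the ray along $\mathbf 1$ leaves the convex hull of the columns. Almost surely it lies inside a facet with $k$ vertices $x_i$, $i\in S$. (For $N=k$ this facet is the whole hull.) Its unit normal $n$ satisfies
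$$n\cdot x_i=z>0\quad(i\in S),\qquad n\cdot x_i<z\quad(i\notin S).\tag{2}$$
Let $\theta$ be the angle between $n$ and $\mathbf 1$, and put $u=n/\sum_tn_t$. Then
$$c=\frac{z}{\sqrt k\cos\theta},\qquad ku_t=1+\xi_t\tan\theta,\tag{3}$$
where $\xi$ lies on the sphere $\mathbb S=\{\sum_t\xi_t=0,\ \sum_t\xi_t^2=k\}$. Rotations of $\mathbb R^k$ that fix $\mathbf 1$ preserve the law of $X$ and leave $(S,w,z,\theta)$ unchanged. Therefore $\xi$ is uniform on $\mathbb S$ and independent of these variables.

For $k=T$, a flat optimum with positive level must be this $w$. Its dual vector must be this $u$, because the square submatrix $X_S$ is invertible. Conversely, $w$ is optimal whenever $u\in U_\alpha$. Thus
$$\mathbb P(K=T)=\mathbb P\Big(\mathcal R,\ -\cot\theta\le\xi_t\le\frac{\alpha}{1-\alpha}\cot\theta\ \text{ for all }t\Big)+O(2^{-T}),\tag{4}$$
with no upper constraint when $\alpha=1$.

We can generate $\xi$ by standardizing independent standard normals with their sample mean and standard deviation:
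$$\xi_t=(g_t-\bar g)/\hat\sigma.\tag{5}$$
Its extremes are therefore $\pm(1+o(1))\sqrt{2\log k}$ in probability. What remains is to understand the angle $\theta$.

## 3 Results

We first derive the law of the ray problem for arbitrary $\Sigma$, and specialize afterwards.

By rotational invariance, the law of $(S,w,z,\theta)$ is unchanged if the ray is sent along an independent standard Gaussian vector $p\in\mathbb R^k$. Fix $S$ and put $\omega=X_S^{-1}p$. The ray leaves through $S$ exactly when $\omega>0$ and (2) holds, and then $w=\omega/\sum_i\omega_i$.

For $i\in S$ write $x_i=zn+q_i$ with $q_i\perp n$. Let $Q$ be the $(k-1)\times k$ matrix of the $q_i$ in an orthonormal basis of $n^\perp$, and let $V=\big|\det\binom{\mathbf 1^\top}{Q}\big|$. The affine Blaschke–Petkantschin formula [12] states that $dX_S=V\,dQ\,dz\,dn$. Furthermore,
$$dp=zV\,d\omega,\qquad |p|\cos\theta=z\sum_i\omega_i,\qquad |p|\sin\theta=|Q\omega|.$$

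For $Y\sim N(0,\Sigma)$, let $f_S(z)$ be the density of $Y_S$ at $z\mathbf 1$, multiplied by the conditional probability that all other coordinates are below $z$. After integration over $n$, the density of $(z,\omega,Q)$ on the event that $S$ is selected is a constant times
$$z f_S(z)\,V^2\exp\Big[-\frac{z^2}2\Big(\sum_i\omega_i\Big)^2-\frac12|Q\omega|^2\Big].\tag{6}$$
The reference measure is $dz\,d\omega$ times the law under which $Q$ has independent $N(0,\Sigma_S)$ rows.

Under that law $\chi=|Q\omega|/(\omega^\top\Sigma_S\omega)^{1/2}$ has density proportional to $\chi^{k-2}e^{-\chi^2/2}$. To average $V^2$ at fixed $\chi$, write $Q=G\Sigma_S^{1/2}$ and $a=\Sigma_S^{-1/2}\mathbf 1$, and take the first axis along $\Sigma_S^{1/2}\omega$. Then $\chi$ is the length of the first column of the standard Gaussian matrix $G$.

Expand $\det\binom{a^\top}{G}$ along its first row. Given the first column, distinct minors are orthogonal in $L^2$, as one sees by flipping the signs of the other columns. The minor that omits the first column has mean square $(k-1)!$, and each of the others has mean square $(k-2)!\,\chi^2$. Hence, up to a factor depending only on $S$,
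$$\mathbb E(V^2\mid\chi)=\kappa+(1-\kappa)\frac{\chi^2}{k-1},\qquad \kappa=\frac{a_1^2}{|a|^2}\in[0,1].$$
Note that $\kappa$ depends on $\omega$ only through its direction.

Now put $y=z\chi\omega$, $s=\sum_iy_i$ and $M=\Sigma_S/z^2$. Then
$$w=y/s,\qquad y^\top My=|p|^2\sin^2\theta.\tag{7}$$
Since $d\omega=(z\chi)^{-k}dy$, the integral over $\chi$ at fixed $y$ is
$$\int_0^\infty\Big(\frac\kappa{\chi^2}+\frac{1-\kappa}{k-1}\Big)e^{-\chi^2/2-s^2/(2\chi^2)}d\chi=\sqrt{\frac\pi2}\,e^{-s}\Big(\frac\kappa s+\frac{1-\kappa}{k-1}\Big).$$
We arrive at the exact density of $(z,y)$ on the event that $S$ is selected:
$$C_S\,z^{1-k}f_S(z)\,b(y)\,e^{-s-y^\top My/2},\qquad b(y)=1-\kappa+\kappa\,\frac{k-1}s.\tag{8}$$

Given $(S,z)$, the vector $y$ therefore follows the probability measure
$$\mu(dy)\propto\exp\Big(-\sum_iy_i-\frac12y^\top My\Big)dy,\qquad y\in\mathbb R_+^k,\tag{9}$$
reweighted by $b$. This weight satisfies
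$$b\le\max\{1,k/s\},\qquad b(ty)\ge b(y)/t\quad(t\ge1),\qquad \mathbb E_\mu b\ge\tfrac13.\tag{10}$$
For the last bound, integration by parts gives $\mathbb E_\mu(s+y^\top My)=k$. Now apply Jensen's inequality to $b\ge(k-1)/(k-1+s)$.

### 3.1 Independent assets

Through Subsection 3.4 we take $\Sigma=I$ and $\log N/\log T\to\gamma\in(1,\infty)$. Put $j_*=\lfloor T/L^8\rfloor$. All estimates will be uniform in $T-j_*\le k\le T$.

Here $f_S(z)=\phi(z)^k\Phi(z)^{N-k}$, and $\mu$ is a product measure. Each of its factors has normalization
$$\varrho(z)=\int_0^\infty e^{-y-y^2/(2z^2)}dy=\frac{z\Phi(-z)}{\phi(z)}\le1.$$
Let $\mathbb P_0$ be the law under which $z$ is the $k$-th largest of $N$ standard normals and, given $z>0$, $y$ follows $\mu$. By (8), the true law conditioned on $\mathcal R$ is $\mathbb P_0$ reweighted by $\varrho b$. The weight is zero for $z\le0$.

For large $T$ this weight has mean at least $1/4$, by (10). Each $y_i$ has density at most $1/\varrho$, so
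$$\mathbb P_0(s\le t\varrho k\mid z)\le(tk)^k/k!\le(et)^k.$$
Since $\varrho b\le1+\varrho k/s$, the second moment of the weight is bounded. Cauchy–Schwarz gives, for every event $A$ determined by $(z,y)$,
$$\mathbb P(A\mid\mathcal R)\le C\,\mathbb P_0(A)^{1/2}.\tag{11}$$
By Wendel's theorem [12], the convex hull misses the origin with probability $\mathbb P({\rm Bin}(N-1,\frac12)<k)$. Thus $\mathbb P(\mathcal R^c)\le e^{-T}$ for large $T$.

Expansion of the Gaussian factor and integration by parts give, respectively,
$$\mathbb E_\mu y_i^2=2-\frac{10}{z^2}+O(z^{-4}),\qquad \mathbb E_\mu y_i=1-\frac{\mathbb E_\mu y_i^2}{z^2}.\tag{12}$$
Define $z_0$, $\beta$ and $\Lambda$ by
$$\Phi(-z_0)=\frac TN,\qquad \beta=\sqrt{\frac{z_0^2+3}2},\qquad \Lambda=T\Phi(-\beta).\tag{13}$$
Then $\beta^2\sim\log r\sim(\gamma-1)L$.

Under $\mathbb P_0$, each of the following estimates fails with probability at most $e^{-c_0T/L^5}$, for a constant $c_0>0$.

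- Chernoff's bound for the binomial gives $\Phi(-z)=(1+O(L^{-2}))T/N$. Hence $z^2=z_0^2+O(L^{-2})$.
- Bernstein's inequality gives $s=(1+O(L^{-2}))\,k\,\mathbb E_\mu y_i$.
- The law of $y/z$ is a Gaussian of unit covariance restricted to a convex set, so its norm obeys Gaussian concentration [13]. This gives $|y|^2=(1+O(L^{-2}))\,k\,\mathbb E_\mu y_i^2$.

By (11) these estimates carry over to the true law. There $|p|^2=(1+O(L^{-2}))k$ holds with a similar probability. From (3) and (7),
$$\frac1{\sin^2\theta}=\frac{z^2|p|^2}{|y|^2},\qquad \frac c{|w|}=\frac{s}{\sqrt k\,|p|\sin\theta\cos\theta}.$$
By (12), the first expression equals $(z_0^2+5)/2+O(1/L)$, and $s=(1+O(L^{-2}))k\cos^2\theta$. Consequently, outside an event of probability at most $e^{-T/L^6}$, the event $\mathcal R$ occurs and
$$\cot\theta=\beta+O(L^{-3/2}),\qquad \frac c{|w|}=\beta+O(L^{-3/2}),\qquad T|w|^2=2+O(1/L).\tag{14}$$
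We call such a ray problem *typical*. This property depends only on $(w,z,\theta)$.

### 3.2 The flat phase

In (5), both $|\bar g|$ and $|\hat\sigma-1|$ are at most $L^{-2}$, except with probability $e^{-c_0T/L^4}$. A shift of $\beta$ by $O(L^{-3/2})$ changes $\Phi(-\beta)$ by a factor $1+o(1)$. For typical $\theta$ we therefore have
$$\mathbb P\big(\min_t\xi_t>-\cot\theta\ \big|\ \theta\big)=e^{-(1+o(1))\Lambda}.\tag{15}$$
The exceptional probability is absorbed because $\Lambda=T^{(3-\gamma)/2+o(1)}$ with $\gamma>1$. The same comparison with independent normals evaluates the two-sided probability in (4).

Finally, $\Phi(-t)\sim\phi(t)/t$ gives, for fixed $a>0$,
$$\Lambda^2\sim\frac{e^{-3/2}\,T^3}{N\sqrt{\pi\log r}},\qquad T\Phi(-a\beta)=T^{1-a^2(\gamma-1)/2+o(1)}.\tag{16}$$
We have proved the following.

**Theorem 1.** *Let $\Sigma=I$ and $\log N/\log T\to\gamma\in(1,\infty)$. Then*
$$\mathbb P(K=T)=\exp\Big[-T\Phi(-\beta)-T\Phi\Big(-\frac{\alpha\beta}{1-\alpha}\Big)\Big]+o(1),$$
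*where the second term is absent for $\alpha=1$. This probability tends to $0$ if $\gamma<\gamma_c(\alpha)$ and to $1$ if $\gamma>\gamma_c(\alpha)$. For every $\alpha>1/2$,*
$$\mathbb P(K=T)=e^{-\sqrt{N_c/N}}+o(1),\qquad N_c=\frac{e^{-3/2}\,T^3}{\sqrt{2\pi\log T}}.$$

### 3.3 The number of surviving assets

We now consider $w_1$ when it need not be flat. Its return exceeds its minimum on exactly $T-K$ dates.

Call a set $O$ of dates *admissible* if the ray problem for the remaining dates has a solution, and this portfolio earns more than its level $c$ on every date in $O$. If also $u\ge0$, the portfolio is $w_1$. Conversely, if the minimum return of $w_1$ is positive, its dates above the minimum form an admissible set with $u\ge0$.

The rows in $O$ are independent of the ray problem. Given that problem, $O$ is therefore admissible with probability $\Phi(-c/|w|)^{|O|}$.

There are at most $e^{T/L^7}$ sets with $|O|\le j_*$ when $T$ is large. With probability tending to one, all their ray problems are typical. In particular, the empty set is admissible. The probability that some set of size exactly $j_*$ is admissible is at most
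$$\binom T{j_*}\Big(\frac{2\Lambda}T\Big)^{j_*}+o(1)\longrightarrow0.$$

Excluding this one size is enough to force $T-K<j_*$. The argument is an active-set step of the kind used in [14]. Among the admissible sets of size below $j_*$, take $O$ with the highest level $c$. Suppose $u_t<0$ for some $t\notin O$.

For small $\tau>0$, change the weights on $S$ so that date $t$ earns $c'+\tau$ and the other dates outside $O$ earn $c'$. Since $\mathbf 1^\top X_S^{-1}=u^\top/c$, the budget is preserved when $c'=c-\tau u_t>c$. The weights remain positive, and the dates in $O$ remain above $c'$.

Now maximize the level over all portfolios that earn at least that level on $O\cup\{t\}$ and exactly that level elsewhere. The maximum exceeds $c$. Let $O'$ be the set of strict inequalities at the optimum. Strict inequalities can be dropped from a linear program without affecting optimality, so $O'$ is admissible. Its size is at most $j_*$, and hence below $j_*$. This contradicts the choice of $O$.

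Therefore $u\ge0$, and $O$ gives $w_1$. We can now sum over sets $O$ of a given size, as is done for square games in [8]. By (14) and (15), uniformly in $j<j_*$, the probability that $w_1$ comes from a typical ray problem with $|O|=j$ is
$$(1+o(1))\binom Tj\Big(\frac{(1+o(1))\Lambda}T\Big)^je^{-(1+o(1))\Lambda}.$$
If $\Lambda$ converges, these are Poisson probabilities in the limit. If $\Lambda\to\infty$, they are at most $e^{o(\Lambda)}$ times the Poisson probabilities of mean $(1+o(1))\Lambda$, and Chernoff's bound applies.

**Theorem 2.** *In the setting of Theorem 1, let $K$ be the number of assets held by $w_1$. If $\Lambda\to\infty$, then $(T-K)/\Lambda\to1$ in probability. If $\Lambda\to\Lambda_0<\infty$, then $T-K$ converges in law to a Poisson variable of mean $\Lambda_0$. In all cases $T|w_1|^2\to2$ in probability.*

### 3.4 Freezing of the portfolio

Let $u$ be the dual vector of $w_1$. If $u\in U_\alpha$, then $w_\alpha=w_1$.

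The converse holds when $K\ge(1-\alpha)T$, which has probability tending to one. In that case ${\rm ES}_\alpha(w_1)={\rm ES}_1(w_1)$. If $w_\alpha=w_1$, the two problems have the same value, so the dual vector at level $\alpha$ is also optimal at level $1$. By uniqueness it equals $u$.

It remains to find $\max_tu_t$. Condition on the set $O$ of Subsection 3.3 and on $(w,z,\theta)$. Then $\xi$ is uniform on $\mathbb S\cap(-a,\infty)^k$, with $a=\cot\theta\to\infty$. For $\gamma<3$ this is a very small part of the sphere, so (5) cannot be used directly. We use the equivalence of ensembles, as in [15].

Choose a normal law whose truncation to $(-a,\infty)$ has mean $0$ and variance $1$. The inverse function theorem provides one for large $a$, with parameters tending to $(0,1)$. Let the $g_t$ be independent with this truncated law. Conditioned on $\sum_{t\le k}(g_t,g_t^2)=(0,k)$, they have the law of $\xi$.

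Let $f_m$ be the density of $\sum_{t\le m}(g_t,g_t^2)$. The local central limit theorem holds uniformly for these sums, for the following reasons. The law of $g_t$ has uniformly bounded moments and tends to $N(0,1)$ in total variation. Its density has uniformly bounded variation, so van der Corput's lemma gives
$$|\mathbb E\,e^{i(\tau_1g_t+\tau_2g_t^2)}|\le C|\tau|^{-1/4}.$$
Here one uses the second derivative of the phase if $|\tau_2|\ge|\tau_1|^{1/2}$. Otherwise one uses the first derivative on $|g_t|\le|\tau_1|^{1/2}/4$ and Chebyshev's inequality outside.

It follows that $\sup f_m\le C/m$ for large $m$, and $f_k(0,k)\ge1/(Ck)$. The law of any $m=\lceil k/2\rceil$ coordinates of $\xi$ thus has density at most $\sup f_{k-m}/f_k(0,k)=O(1)$ with respect to the independent law. Applying this to both halves gives $\max_t\xi_t\sim\sqrt{2L}$ in probability. By (3) and (14),
$$T\max_tu_t\longrightarrow1+\sqrt{\frac2{\gamma-1}}.$$
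Comparison with the cap $1/(1-\alpha)$ in (1) locates the second transition.

**Theorem 3.** *In the setting of Theorem 1, $\mathbb P(w_\alpha=w_1)$ tends to $1$ if $\gamma>\gamma_f(\alpha)$ and to $0$ if $\gamma<\gamma_f(\alpha)$. In the first case Theorem 2 holds for $w_\alpha$ as well.*

### 3.5 An inequality for the weights

For a general covariance matrix we need a lower bound on $y^\top My$ in (7). A union bound over all supports of size $T$ would lead only to the exponent 2. To reach 3 we show that half of the assets suffice to do as well as $y$. The reason is that an exponential variable has the same mean and variance as a fair coin with values $0$ and $2$. The difficulty is that $M$ may have arbitrarily large eigenvalues, so $\mu$ need not resemble a product measure.

We use two published results.

- *The geometric Brascamp–Lieb inequality* [16]. Let unit vectors $e_i$ and numbers $c_i>0$ satisfy $\sum_ic_ie_ie_i^\top=I$. For a standard Gaussian vector $g$ and any $f\ge0$, we have $\mathbb E\prod_if(e_i\cdot g)^{c_i}\le(\mathbb Ef(g_1))^{\sum_ic_i}$.
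- *Column selection* [17, Theorem 1.1, applied to $A^{1/2}$]. Let $A$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and let $1\le j\le j'<k$. Some set $J$ of $j'$ indices has a Schur complement $A/J$ with ${\rm tr}(A/J)\le\frac{j'+1}{j'+1-j}\sum_{i>j}\lambda_i$.

Fix $0<\varepsilon<1/10$, put $\delta=\varepsilon^4/144$, and let $k\ge\varepsilon^{-2}$. Let $M$ be any positive definite matrix in (9). For $0<q\le\delta^3k$ put
$$B=\Big\{y:\ y^\top My\le q,\ \sum_iy_i\ge(1-\varepsilon)k\Big\},$$
and suppose that $\mu(B)\ge e^{-\delta k}$.

Let $m$ be the mean of $y$ under $\mu(\cdot\mid B)$. Put $D={\rm diag}(m)$, $v=D^{-1}y$ and $A=DMD$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Under $\mu(\cdot\mid B)$ the vector $v$ has mean $\mathbf 1$. Write $\Gamma$ for its covariance and $H$ for its differential entropy. Then
$$\mathbf 1^\top A\mathbf 1+{\rm tr}(A\Gamma)\le q,\qquad m\cdot\mathbf 1\ge(1-\varepsilon)k.\tag{17}$$
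Let $l$ be the number of eigenvalues $\lambda_i\ge\delta$, and let $\Pi$ project onto their eigenvectors.

**The normalization.** The function
$$F(h)=\log\int_{\mathbb R_+^k}\exp\Big(-m\cdot v-\frac12|A^{1/2}v-h|^2\Big)dv$$
is concave, because marginals of log-concave functions are log-concave. From the definition of $H$,
$$\log\mu(B)\le H-m\cdot\mathbf 1-\tfrac12\mathbf 1^\top A\mathbf 1-F(0).$$

To bound $F(0)$ we observe the large modes through Gaussian noise, in the spirit of [18]. Let $v'$ have independent exponential coordinates of mean one, and put $h=\Pi(A^{1/2}(v'-\mathbf 1)+g)$ with $g$ an independent standard Gaussian. The entropy of $v'$ is $k$. Its mutual information with $h$ is at most $\frac12\sum_{i\le l}\log(1+\lambda_i)$.

Since $\mathbb Eh=0$, Jensen's inequality gives $F(0)\ge\mathbb EF(h)$. Apply the Gibbs variational inequality to $F(h)$, using the law of $v'$ given $h$ as trial law. The result is
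$$F(0)\ge k-\frac12\sum_{i\le l}\log(1+\lambda_i)-m\cdot\mathbf 1-\frac12\Big(\mathbf 1^\top A\mathbf 1+\sum_{i>l}\lambda_i+l\Big).$$
Using $1+\lambda_i\le2\lambda_i/\delta$ for $i\le l$, we obtain
$$\log\mu(B)\le H-k+\frac12\sum_{i\le l}\log\frac{2e\lambda_i}\delta+\frac{\delta k}2.\tag{18}$$

**The entropy.** The principal minors of $A$ of order $l$ sum to at least $\lambda_1\cdots\lambda_l$. Some set $J_0$ of $l$ indices therefore satisfies $\det A_{J_0}\ge(l/ek)^l\lambda_1\cdots\lambda_l$.

Given the other coordinates, $v_{J_0}$ is confined to an ellipsoid of volume at most $(2\pi eq/l)^{l/2}(\det A_{J_0})^{-1/2}$. Those other coordinates have mean one. Their entropy is thus $k-l-\mathcal D$, where $\mathcal D\ge0$ is their relative entropy with respect to independent exponentials. Inserting both facts in (18) gives
$$-\delta k\le-\mathcal D-l+\frac l2\log\frac{4\pi e^3qk}{\delta l^2}+\frac{\delta k}2.$$
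The logarithmic term, absent if $l=0$, is at most $l\log(16\delta k/l)\le6\delta k$. Hence
$$\mathcal D+l\le8\delta k.\tag{19}$$

**The covariance.** Restrict $\Gamma$ to the coordinates outside $J_0$. Let $P$, of rank $j$, project onto the eigenvectors of this restriction with eigenvalues below $1-\varepsilon$. For independent exponentials $v'$ and $t>0$, the Gaussian Fourier transform gives
$$\mathbb E\,e^{-t|P(v'-\mathbf 1)|^2/2}\le\mathbb E\prod_i\big(1+t(Pg)_i^2\big)^{-1/2}.$$

Write $(Pg)_i=\sqrt{c_i}\,e_i\cdot g$ with $c_i=P_{ii}\le1$ and $e_i$ a unit vector, so that $\sum_ic_ie_ie_i^\top=P$. Use $1+c_ix\ge(1+x)^{c_i}$ for $x\ge0$, and apply Brascamp–Lieb in the range of $P$. The right side is then at most
$$\big(\mathbb E(1+tg_1^2)^{-1/2}\big)^j\le\big(1-t/2+9t^2/8\big)^j.$$
The variational formula for relative entropy now yields $\mathcal D\ge j(t\varepsilon/2-9t^2/8)$. At $t=2\varepsilon/9$ this reads $\mathcal D\ge j\varepsilon^2/18$.

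By interlacing and (19), $\Gamma$ has at most $l+j\le\varepsilon^2k$ eigenvalues below $1-\varepsilon$. Therefore ${\rm tr}(A\Gamma)\ge(1-\varepsilon)\sum_{i>\varepsilon^2k}\lambda_i$. Column selection then provides a set $J_1$ of $\lfloor\varepsilon k\rfloor$ indices with
$${\rm tr}(A/J_1)\le(1-\varepsilon)^{-2}\,{\rm tr}(A\Gamma).\tag{20}$$

**Discarding half of the assets.** For $t>0$, let $\Psi(v)$ be the maximum of $2t\,m\cdot v-t^2v^\top Av$ over all real values of the coordinates in $J_1$. It is a quadratic polynomial in the other coordinates, with quadratic part $-t^2A/J_1$.

Choose a uniformly random set $J_2$ of $\lceil k/2\rceil$ indices. Let $v$ equal $k/|J_2|$ on $J_2$ and zero elsewhere. It has mean $\mathbf 1$ and covariance at most $\frac k{k-1}I$. By (17) and (20),
$$\mathbb E\Psi(v)\ge\Psi(\mathbf 1)-\frac{t^2k}{k-1}{\rm tr}(A/J_1)\ge2t(1-\varepsilon)k-t^2(1-\varepsilon)^{-3}q.$$
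On the other hand, with $J=J_1\cup J_2$, the substitution $y=tDv$ shows that
$$\Psi(v)\le\max_{y\in\mathbb R^J}\big(2\,\mathbf 1\cdot y-y^\top M_Jy\big)=\mathbf 1^\top M_J^{-1}\mathbf 1.$$
Optimizing over $t$ completes the argument.

**Lemma.** *If $\mu(B)\ge e^{-\delta k}$, then some set $J$ with $|J|\le(\frac12+2\varepsilon)k$ satisfies $\mathbf 1^\top M_J^{-1}\mathbf 1\ge(1-\varepsilon)^5k^2/q$.*

### 3.6 Arbitrary covariance

Take $k=T$, an arbitrary $\Sigma$, and $T\le N\le T^\gamma$ with $\gamma>1$. (For $N<T$ the event $K=T$ is impossible.) Put $R=(\gamma-1)L$.

For $J\subset S$, equation (2) gives $X_J^\top n=z\mathbf 1$, so
$$\mathbf 1^\top M_J^{-1}\mathbf 1=|\Sigma_J^{-1/2}X_J^\top n|^2\le\|X_J\Sigma_J^{-1/2}\|_{\rm op}^2.$$
For a fixed $J$ the last matrix has independent standard normal entries. Its norm exceeds $2\sqrt T+t$ with probability at most $e^{-t^2/2}$.

The number of sets of at most $(\frac12+2\varepsilon)T$ assets is at most $\exp[(\frac12+2\varepsilon+o(1))TR]$. With probability $1-o(1)$, uniformly in $\Sigma$ and $N$, the pair $(S,z)$ therefore satisfies
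$$\mathbf 1^\top M_J^{-1}\mathbf 1\le(1+5\varepsilon)TR\qquad\text{for all }J\subset S\text{ with }|J|\le(\tfrac12+2\varepsilon)T.\tag{21}$$

Condition on such a pair and take
$$q=\frac{(1-\varepsilon)^6\,T}{(1+5\varepsilon)R}.$$
For large $T$ we have $q\le\delta^3T$, and the conclusion of the Lemma would contradict (21). Hence $\mu(B)<e^{-\delta T}$. By (10), the true conditional probability of $B$ is at most $6e^{-\delta T}$.

There remains the set $B'=\{y^\top My\le q,\ s<(1-\varepsilon)T\}$. Dilate it by $t=1/(1-\varepsilon)$. By (8) and (10), this multiplies its probability by at least
$$t^{T-1}e^{-\varepsilon T-q/2}\ge\tfrac12e^{\varepsilon^2T/4}.$$
So $B'$ is exponentially unlikely as well.

Thus $y^\top My\le q$ has vanishing probability. Since $|p|^2/T\to1$ and $\varepsilon$ is arbitrary, (7) shows that for every $\varepsilon'>0$,
$$\mathbb P\big(\mathcal R,\ \cot^2\theta>(1+\varepsilon')(\gamma-1)L\big)\longrightarrow0,$$
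uniformly in $\Sigma$ and $N$. By (5), apart from an event of vanishing probability, the event in (4) requires $\cot^2\theta\ge(1-o(1))(\gamma_c-1)L$. For $\gamma<\gamma_c$ these two bounds are incompatible.

**Theorem 4.** *Fix $0<\alpha\le1$ and $\gamma<\gamma_c(\alpha)$. Then $\mathbb P(K=T)\to0$, uniformly over all $N\le T^\gamma$ and all positive definite covariance matrices. By Theorem 1, the exponent $\gamma_c(\alpha)$ is the best possible.*

## 4 Discussion

The line that the no-short mapping sends to $r=\infty$ reappears when $N$ is measured in powers of $T$. For independent assets of equal volatility there are three phases.

| Range of $\gamma=\log N/\log T$ | Optimal portfolio |
|---|---|
| $1<\gamma<\gamma_f(\alpha)$ | differs from $w_1$ and is not flat |
| $\gamma_f(\alpha)<\gamma<3$ | equals $w_1$ and holds $T-T^{(3-\gamma)/2+o(1)}$ assets |
| $\gamma>\gamma_c(\alpha)$ | is flat and holds exactly $T$ assets |

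The boundaries meet at $\alpha=1/2$, $\gamma=3$. At the regulatory level $\alpha=0.975$ the freezing exponent is only $1+2/39^2$. In the frozen phases the in-sample ES is asymptotically $-\sqrt{\log r}$ true standard deviations of the portfolio. For $\alpha<1$, its true ES is meanwhile $\sqrt N|w|\sim\sqrt{2r}$ times the attainable minimum. A formal expansion of the saddle point equations of [1] at large $r$ gives $1-r_{\rm eff}\sim\Lambda/T$ for $\alpha>1/2$. Theorems 2 and 3 show that, in the frozen phase, this remains accurate until $T-K$ is of order one.

The exponent 3 is not peculiar to ES. Every coherent risk measure on the sample is at most the worst loss, and agrees with it on flat portfolios. By Theorem 4, none of them has a flat optimum for $\gamma<3$, whatever the covariance. For $\Sigma=I$ and $\gamma>3$, all those that dominate ${\rm ES}_{1/2}$ select the same portfolio. A finite $\ell_1$ penalty added to (1) changes nothing once its slope on short positions exceeds $2\max_{t,i}|X_{ti}|$, which bounds every difference $u\cdot x_i-u\cdot x_j$.

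The question of [9] concerns the ray problem for the hull of the points $\pm x_i$: all $T$ observations are support vectors exactly when $u>0$. In Subsection 3.1 this only replaces $\Phi(z)^{N-k}$ by $(1-2\Phi(-z))^{N-k}$, and hence $N$ by $2N$ in (13). For standard Gaussian features, in the regime of Theorem 1, the probability is therefore $e^{-\sqrt{N_c/(2N)}}+o(1)$.

Correlations cannot lower the exponent, but they can postpone the transition a great deal. Suppose that all assets load equally on a common factor of fixed strength, and that $\log N=o(T)$. With high probability, the centered factor series then has a positive scalar product with every $x_i$, so no flat portfolio exists at all. We have not determined the threshold for a given non-scalar covariance matrix. Our proofs also rely on Gaussian returns, and whether the exponent 3 holds for other light-tailed laws remains open.
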